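# A Square-Root Law for Individually Secure Gossip with Short Packets

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the random phone call model, each of $v$ nodes calls a uniformly random partner in every round, and algebraic gossip delivers $K$ messages to all nodes in $O(K+\log v)$ rounds. *Individual security* is known to cost no extra rounds if the eavesdropper hears fewer packets, in total, than one source has messages.

We ask what happens when she hears each call independently with a fixed probability $0<p<1$. Nodes have private coins but no shared keys. In a call, the two parties know each other's identity and simultaneously send one packet each.

For polynomially many messages, and packets of polylogarithmic length that can hold a few addresses, we show that hiding every set of $k_s$ messages takes $K+\sqrt{vk_s}$ rounds, up to polylogarithmic factors. The converse covers all protocols in this model, linear or not. Thus one secret message takes about $\sqrt v$ rounds instead of $\log v$, while individual security is asymptotically free once $K\gg\sqrt{v\log v}$.

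## I. Introduction

Gossip spreads information without routing tables or a schedule. In the random phone call model [2], random linear network coding (RLNC) disseminates $K$ messages among $v$ nodes in $\Theta(K+\log v)$ rounds [3], [4].

Cohen, Cohen, Médard and Gurewitz [1] showed that a precoder at the sources makes this process individually secure without adding rounds. If each source holds $k$ messages and an eavesdropper (Eve) captures $w<k$ packets, the messages of a source protect one another. However, a run consists of $\Theta(v(K+\log v))$ calls, so this tolerates only an $O(1/v)$ fraction of the traffic. *How long does secure gossip take if Eve overhears one call in a hundred?*

We know of no earlier treatment of this question. Secure and weakly secure network coding [5]–[7] bound the total number of captured packets. Secure broadcast in [8] assumes a fixed graph and a bounded number of tapped edges. Multiterminal key agreement [9] assumes a free public channel, whereas here public discussion must itself be gossiped. Confidential gossip [10] hides rumors from other participants. The closest threat model is key infection [11], in which neighboring sensors exchange keys in the clear and an adversary hears some of them. There, neighbors are fixed and can talk repeatedly. A polynomial slowdown of rumor spreading caused by noise, rather than secrecy, was proved in [12].

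### Main Contribution

For a fixed overhearing probability, polylogarithmic packet length and polynomially many messages, we determine the number of rounds up to polylogarithmic factors. If every set of $k_s$ messages must remain hidden, it is $K+\sqrt{vk_s}$.

The main part is the converse. It is not a cut-set bound, since Eve misses a constant fraction of the calls of each node. The obstacle is that a node cannot predict whom it will meet. We show that a small random set of nodes can therefore stand in for the partners of a typical node, and that Eve learns nearly everything this set could tell that node about the secret. The idea of an eavesdropper who learns whatever two parties are likely to share goes back to Impagliazzo and Rudich [13] and Barak and Mahmoody [14]. Their results concern oracle queries, and our proof does not use them.

The matching protocol uses birthday collisions, as in Merkle's puzzles [15], together with the multipath key reinforcement used in [11].

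Section II defines the model and Section III states the results. Section IV gives the protocol and Section V proves the converse. Section VI treats an eavesdropper who hears very few calls. Section VII gives two applications, and Section VIII concludes.

## II. Model and Problem Formulation

The nodes are $[v]=\{1,\dots,v\}$, with $v$ sufficiently large. There are $K$ independent uniform messages $M_1,\dots,M_K$ of $c$ bits each, and each is placed at one node. The *initial state* $R_j$ of node $j$ consists of its messages and its private coins. The $R_j$ are independent and take finitely many values.

In each of $T$ rounds, every node calls an independent uniform node of $[v]$, possibly itself. The caller and the callee each send one packet of $c\ge\log v$ bits. A packet may be any function of the round, the sender's initial state, its record of earlier rounds, its role in the call, and the partner's identity. This includes PUSH and PULL.

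Eve overhears each call independently with probability $p$. For an overheard call she obtains the round, both identities and both packets. We denote her observation by $Z$. Logarithms and entropies are binary, and $h_2$ is the binary entropy function.

**Definition 1.**

1. A protocol has *error* $\delta$ if each node decodes all the messages with probability at least $1-\delta$.
2. It is *$k_s$-individually secure with leakage $\varepsilon$* if $I(M_J;Z)\le\varepsilon k_sc$ for every set $J$ of $k_s$ messages, from any sources.

Let $T^*$ be the least number of rounds for which $\delta=\varepsilon=1/10$ is achievable.

The case $k_s=1$ is individual security, and $k_s=K$ protects all messages jointly.

*Remark 1.* Leakage cannot vanish on every run, since Eve may hear all the calls. Our protocols leak nothing about $M_J$ outside an event of probability $1/v$, even if Eve is told the entire call history.

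*Remark 2.* Unlike [1] and [4], we count headers in the packet length and let a packet depend on its recipient. The two packets of a call are simultaneous, so neither can reply to the other.

### A. Gossip Without Secrecy

For the upper bounds we assume, for a constant $a$, that
$$K\le v^a,\qquad c\text{ is even},\qquad 2^{c/2}>\max\{v,K\}.\tag{1}$$
Binary RLNC spreads $n$ messages in $O(n+\log v)$ rounds, with failure probability below any fixed inverse power of $v$ [4, Lemma 6.1 and the discussion preceding it]. Apply this to half-messages, in batches of $\lfloor\log v\rfloor$. The header then fits in the other half of a packet. Hence, under (1), $O(K+\log v)$ rounds suffice without secrecy, with error $1/v$.

Conversely, some node holds at most $K/2$ messages, and what it receives has entropy $O(cT)$. By Fano's inequality, error $1/10$ requires
$$T=\Omega(K).\tag{2}$$

## III. Main Results

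### A. A Fixed Fraction of Overheard Calls

**Theorem 1.** *Fix $p<1$ and assume (1). Any non-secure protocol with error $\delta$ can be made $k_s$-individually secure, with error $\delta+1/v$ and leakage $1/v$, by adding*
$$O\Big(\big(k_s+\sqrt{v(k_s+\log v)}\big)\log v\Big)$$
*rounds. If $k_s\le v^{1-\gamma}$ for a fixed $\gamma>0$, then $O\big(\sqrt{v(k_s+\log v)}\big)$ added rounds suffice.*

The converse bounds Eve's uncertainty about anything that all nodes learn. It does not assume (1), and $p$ may depend on $v$.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $0<p\le1$, and let $S\in\{0,1\}^\ell$ be a function of the initial states. If each node decodes $S$ after $T\ge1$ rounds with error probability at most $\delta\le1/2$, then*
$$H(S\mid Z)\le h_2(\delta)+\delta\ell+C\Big(\frac1p+\min\{c,\ell\}+\log v\Big)\frac{T(Tc+\ell)\log^2v}{v}.$$

**Corollary 1.** *For all $p>0$ and $c\ge\log v$,*
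$$T^*=\Omega\left(K+\frac1{\log v}\sqrt{\frac{vk_s}{c+1/p}}\right).\tag{3}$$
*If $0<p<1$ is fixed, (1) holds and $c$ is polylogarithmic in $v$, then*
$$T^*=\tilde\Theta\big(K+\sqrt{vk_s}\big),$$
*where $\tilde\Theta$ hides factors polylogarithmic in $v$.*

*Proof.* Apply Theorem 2 to $S=M_J$, with $\ell=k_sc$. Security gives $H(S\mid Z)\ge0.9\ell$, while $h_2(\delta)+\delta\ell\le0.2\ell$. By (2), $\ell=O(Tc)$. This gives (3). The upper bound follows from Theorem 1 and Section II-A. ∎

For one message, fixed $p$ and $c=\Theta(\log v)$ satisfying (1), the two bounds are $\Omega(\sqrt{v/\log^3v})$ and $O(\sqrt{v\log v})$. Theorem 2 also restricts longer packets. For fixed $p$, spreading even one secret bit in polylogarithmically many rounds requires packets of $v/\mathrm{polylog}\,v$ bits.

### B. Few Overheard Calls

**Theorem 3.** *Assume (1) and $0<p\le v^{-1/2}$. Then the conclusion of Theorem 1 holds with $O\big(k_s(1+pv\log v)\log^2v\big)$ added rounds.*

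Combining this with (3) shows when secure gossip remains fast.

**Corollary 2.** *Assume (1), with $K$ and $c$ polylogarithmic in $v$. Then $T^*$ is at most polylogarithmic if and only if $pv$, the expected number of calls Eve hears per round, is at most polylogarithmic.*

In this regime, no protocol of polylogarithmic duration can exceed the $O(1/v)$ fraction tolerated in [1] by more than a polylogarithmic factor.

## IV. Code Construction and a Proof for Secure Gossip (Theorem 1)

The nodes first agree on a key of $k_s$ packets. The sources then mask their messages with it and run the non-secure protocol.

Let $\mathbb F$ be the field of size $2^{c/2}$, so that a packet holds two symbols. Let $\alpha_1,\dots,\alpha_{\max\{v,K\}}$ be distinct nonzero elements of $\mathbb F$. To generate a key of $n$ symbols, set
$$m=\left\lceil\frac{C_0(n+\log v)}{(1-p)^2}\right\rceil,\qquad\tau=\lceil3\sqrt{vm}\,\rceil,\qquad g=\left\lfloor\frac v{4\tau}\right\rfloor,$$
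where $C_0$ is a large constant depending on $a$. For now assume $m\le v/1000$. Then $g\ge2$ and $m\le\tau/4$.

*1) Relay phases.* Each node $i$ holds a table $f_i:[v]\to\mathbb F$. Each node $j$ has a reading list $L_j$ of at most $g$ nodes, fixed in advance and known to all. A phase lasts $2\tau$ rounds.

- In the first $\tau$ rounds, when $i$ calls $z$ for the first time, it sends $f_i(z)$.
- In the last $\tau$ rounds, when $j$ calls $z$ for the first time, $z$ checks whether exactly one $i\in L_j$ called it in the first half. If so, $z$ sends $(\alpha_i,f_i(z))$.

All other packets are zero. The phase *succeeds* if every $j$ obtains at least $m$ entries of $f_i$ for every $i\in L_j$. To *post* up to $m$ symbols, node $i$ uses them as the coefficients of a polynomial of degree less than $m$, and lets $f_i(z)$ be its value at $\alpha_z$. Its readers recover the symbols by interpolation.

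*2) Key generation.*

(a) Each node $i<v$ draws a uniformly random table $f_i$. Run a phase with $L_{i+1}=\{i\}$. Let $A_i$ be the first $m$ nodes from which $i+1$ obtains an entry.

(b) Node $i+1$ posts $A_i$, and node $i$ reads it. Both compute
$$\kappa_i=\sum_{z\in A_i}f_i(z)\,(1,\alpha_z,\dots,\alpha_z^{n-1})\in\mathbb F^n.$$

(c) Put $\kappa_0=\kappa_1$ and $\kappa_v=\kappa_{v-1}$. Node $j$ knows $\Delta_j=\kappa_j-\kappa_{j-1}$. The nodes compute prefix sums as in [16]. Let
$$\sigma_j^{(r)}=\sum_{j-g^r<i\le j}\Delta_i,$$
with nonpositive indices omitted. In one phase, each $j$ posts $\sigma_j^{(r)}$, reads at most $g-1$ posts, and computes
$$\sigma_j^{(r+1)}=\sum_{l=0}^{g-1}\sigma^{(r)}_{j-lg^r}.$$
After $\lceil\log_gv\rceil$ phases, node $j$ knows $\kappa_j-\kappa_1$, and therefore $\kappa_1$. This is the key.

*3) Source encoding.* Write a key of $2k_s$ symbols as $q_0,\dots,q_{k_s-1}\in\mathbb F^2$. The holder of $M_l\in\mathbb F^2$ forms
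$$X_l=M_l+\sum_{r<k_s}\alpha_l^rq_r.\tag{4}$$
The $X_l$ are independent and uniform. They are disseminated by the non-secure protocol, and every node then removes the masks.

### A. Reliability

Fix a phase, a node $j$ and $i\in L_j$. Call $z$ a *relay* if, in the first half, it is called by $i$ and by no other member of $L_j$.

Condition on the first-half calls of the other members. Each call of $i$ creates a new relay with conditional probability at least $1-g\tau/v\ge3/4$. By Hoeffding's inequality, there are at least $\tau/2$ relays, except with probability $\exp(-\tau/8)$.

In the second half, until $j$ has found $m$ relays, each of its calls finds a new one with probability at least $(\tau/2-m)/v\ge\tau/(4v)$. Since $\tau^2/(4v)\ge2m$, the Chernoff bound shows that $j$ fails with probability at most $\exp(-m/4)$.

Thus a phase fails with probability at most $2v^2\exp(-m/4)$. Its success depends only on who calls whom.

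### B. Information Leakage at the Eavesdropper

The *pattern* specifies who calls whom during key generation and which of these calls Eve hears.

Fix the calls so that all phases succeed. For each $i$, each entry $f_i(z)$ with $z\in A_i$ is transmitted in exactly two calls, and different entries use different calls. The number of these entries that Eve misses is therefore binomial with mean $m(1-p)^2\ge C_0(n+\log v)$.

Call a pattern *good* if all phases succeed and, for every $i$, Eve misses at least $n$ of these entries. For large $C_0$, the Chernoff bound and Section IV-A show that the pattern is good except with probability $v^{-a-2}$.

Fix a good pattern. Any $n$ of the vectors $(1,\alpha_z,\dots,\alpha_z^{n-1})$ form a basis. As in the standard extraction argument [17], $\kappa_1,\dots,\kappa_{v-1}$ are therefore jointly uniform and independent of Eve's view of step (a). The packets of step (b) are determined by the pattern. Those of step (c) are determined by the pattern and $\Delta_2,\dots,\Delta_{v-1}$. The map
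$$(\kappa_1,\dots,\kappa_{v-1})\mapsto(\kappa_1,\Delta_2,\dots,\Delta_{v-1})$$
is a bijection. Hence the key is uniform and independent of Eve's view of key generation. The messages are independent of both.

Now let $|J|=k_s$ and condition on $M_J$. In (4), the masks indexed by $J$ are jointly uniform, so $X_J$ is uniform. Given the key as well, the remaining $X_l$ are uniform because the remaining messages are. Thus $M_J$ is independent of the pair consisting of $X$ and Eve's view of key generation. Her later observations depend only on $X$ and fresh randomness.

There is consequently no leakage on a good pattern. Since the pattern is independent of $M_J$,
$$I(M_J;Z)\le k_sc\cdot\Pr(\text{the pattern is not good}).$$

### C. Number of Rounds

Key generation takes $2\tau(2+\lceil\log_gv\rceil)$ rounds. With $n=2k_s$, this is $O(\sqrt{v(k_s+\log v)}\log v)$. If $k_s\le v^{1-\gamma}$, then $\log_gv=O(1)$ and the last logarithm disappears.

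If $n=2k_s$ violates $m\le v/1000$, concatenate $O(k_s/v)$ independently generated keys of $\Theta(v)$ symbols. This takes $O(k_s\log v)$ rounds. In both cases all the patterns are good except with probability $1/v$. This proves Theorem 1. ∎

## V. Converse (Theorem 2)

We replace the calls of a node by *virtual calls*, which record what fresh random partners would have sent to it. We then replace the virtual calls by Eve's observations. Both replacements cost little because the virtual calls of all $v$ nodes can be generated from one small set of nodes.

### A. Two Information Inequalities

For $x\ge0$ and $m>0$, let $\psi(x,m)=x\ln(x/m)-x+m$, and put $\psi(0,0)=0$. We use the following familiar comparison of divergence with Hellinger distance (cf. [18]):
$$\psi(x,m)\asymp(\sqrt x-\sqrt m)^2\big(1+\ln_+(x/m)\big).\tag{5}$$
Here $\ln_+=\max\{\ln,0\}$, and $\asymp$ and $\lesssim$ hide absolute constants. To verify (5), note that the ratio of its sides is a positive continuous function of $x/m$, with limits $1,2,1$ at $0,1,\infty$.

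The first lemma changes an observation at a cost *linear* in the squared Hellinger distance. This allows the costs of many changes to be added.

**Lemma 1.** *There is an absolute constant $A\ge1$ with the following property. Let $S,V,O,O'$ be finite random variables, where $S$ or $O$ takes at most $2^{b_0}$ values. Put*
$$\epsilon=\mathbb E\sum_o\Big(\sqrt{\Pr(O=o\mid S,V)}-\sqrt{\Pr(O'=o\mid S,V)}\Big)^2.$$
*Then, for every $b\ge2$,*
$$I(S;O\mid V)\le A\big[I(S;O'\mid V)+b\epsilon+b2^{b_0-b}\big].$$

*Proof.* By averaging, we may take $V$ constant. We work in nats. For each $o$, let $x=\Pr(O=o\mid S)$ and $y=\Pr(O'=o\mid S)$, with means $\bar x$ and $\bar y$. Set $m=\max\{\bar x,\bar y\}$, and omit any $o$ with $m=0$.

The identity $\mathbb E\psi(x,m)=\mathbb E\psi(x,\bar x)+\psi(\bar x,m)$ gives
$$I(S;O)\le\sum_o\mathbb E\psi(x,m).$$
By (5) and the triangle inequality in $L^2$,
$$\psi(\bar y,m)\lesssim(\sqrt{\bar x}-\sqrt{\bar y})^2\le\mathbb E(\sqrt x-\sqrt y)^2.$$
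The same identity for $y$ therefore gives $\sum_o\mathbb E\psi(y,m)\lesssim I(S;O')+\epsilon$. We now bound $\psi(x,m)$ in three cases.

- Suppose $x\le2^bm$ and $|\sqrt x-\sqrt y|\ge\frac12|\sqrt x-\sqrt m|$. Then (5) gives $\psi(x,m)\lesssim b(\sqrt x-\sqrt y)^2$.
- Suppose $|\sqrt x-\sqrt y|<\frac12|\sqrt x-\sqrt m|$. Then $|\sqrt y-\sqrt m|\ge\frac12|\sqrt x-\sqrt m|$, and $y\ge x/4$ if $x>m$. Hence (5) gives $\psi(x,m)\lesssim\psi(y,m)$.
- Suppose $x>2^bm$. Since $(\ln r)/r$ decreases for $r\ge4$, we have $\psi(x,m)\le x\ln(x/m)\le b2^{-b}x^2/\bar x$.

Finally, summing over $o$ with $\bar x>0$,
$$\sum_o\mathbb E[x^2/\bar x]=\sum_{s,o}\Pr(o\mid s)\Pr(s\mid o)\le2^{b_0}.$$
Adding the three cases proves the lemma. ∎

**Lemma 2.** *If no value of $X$ has probability above $1/2$, then for every $Y$,*
$$\sum_xI(\mathbf 1[X=x];Y)\le3I(X;Y).$$

*Proof.* Let $\pi$ be the law of $X$, and let $\mu$ be its law given a value of $Y$. In nats, the binary divergence between $\mu_x$ and $\pi_x$ is
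$$\psi(\mu_x,\pi_x)+\psi(1-\mu_x,1-\pi_x)\le\psi(\mu_x,\pi_x)+2(\mu_x-\pi_x)^2,$$
since $\psi(x,m)\le(x-m)^2/m$. The first terms sum to $D(\mu\|\pi)$. Since $\|\mu-\pi\|_\infty\le\frac12\|\mu-\pi\|_1$, the second terms sum to at most $\|\mu-\pi\|_1^2$. By Pinsker's inequality this is at most $2D(\mu\|\pi)$. Now average over $Y$. ∎

### B. Virtual Calls

Index the calls by $e=(t,u)$, where $t$ is the round and $u$ is the caller. Number them $1,\dots,vT$ in lexicographic order. We use the following notation:

- $\phi_e$ is the callee, and $C_e$ consists of $\phi_e$ and both packets.
- $W_e=(R_1,\dots,R_v,\phi_1,\dots,\phi_e)$ is the history through call $e$.
- $B$ is the vector of Eve's coins, which determine the calls she hears.
- $Z^e$ is her observation of calls $1,\dots,e$.

For a node $j$, define the *index* $N_{e,j}$ to be $\phi_e$ if $j=u$, and $\mathbf 1[\phi_e=j]$ otherwise. Its *observation* $O_{e,j}$ consists of this index and the packet it receives in call $e$, if any. In a self-call we record the callee's packet. For a fixed function $F_{e,j}$,
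$$O_{e,j}=F_{e,j}(W_{e-1},N_{e,j}).$$
The observation lies in an alphabet of size at most $2^{2c}$. The final view of $j$ is determined by $R_j$ and all the $O_{e,j}$.

Let $\lambda=\lceil2A\ln v\rceil$. For each $i\le\lambda$, draw a uniform node $a_{t,i}$ for every round $t$, and a Bernoulli$(1/v)$ variable $\xi_{e,i}$ for every call $e$. These variables, collectively denoted $\Gamma$, are independent of one another and of everything else. For $e=(t,u)$, set
$$N'_{e,j,i}=\begin{cases}a_{t,i},&j=u,\\ \xi_{e,i},&j\ne u,\end{cases}\qquad G_{e,j,i}=F_{e,j}(W_{e-1},N'_{e,j,i}).$$
The $G_{e,j,i}$ are the *virtual observations* of $j$, and $G_j$ denotes all of them. They do not affect the execution. For fixed $j$, the virtual indices are mutually independent, and $N'_{e,j,i}$ has the law of $N_{e,j}$.

The *panel* $P$ consists of all the $a_{t,i}$ and all callers $u$ with some $\xi_{(t,u),i}=1$. Each node belongs to $P$ with probability at most
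$$\rho=2\lambda T/v.$$
Let $\Pi$ be the record of all real calls with an endpoint in $P$, and set
$$\Theta=(\Gamma,S,R_P,\Pi).$$
Every virtual packet is sent by a panel node, so **$G_j$ is a function of $\Theta$ for every $j$**.

To encode $\Pi$, list the calls of each panel node in each round, starting with its outgoing call. An entry needs an identity, two packets and a continuation bit, which is at most $4c$ bits. The expected number of entries is at most $2\rho vT$. Hence $H(\Pi\mid\Gamma)\le8\rho vTc$. Put
$$h=\ell+16\rho vTc,\qquad\epsilon_{e,j}=I(N_{e,j};\Theta\mid W_{e-1}),\qquad\gamma_{e,j}=I(O_{e,j};\Theta\mid Z^{e-1}).$$

**Lemma 3.** *We have*
$$\sum_{e,j}\epsilon_{e,j}\le4h,\qquad\sum_{e,j}\gamma_{e,j}\le\frac{4h}p,\qquad\sum_jI(S;R_j\mid G_j)\le h+\rho v\ell.$$

*Proof.* The callee $\phi_e$ is independent of $W_{e-1}$. Use Lemma 2 for $j\ne u$, and add the term $j=u$, to get
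$$\sum_j\epsilon_{e,j}\le4I(\phi_e;\Theta\mid W_{e-1}).$$
By the chain rule,
$$\sum_eI(\phi_e;\Theta\mid W_{e-1})=I(\phi;\Theta\mid W_0)\le H(\Pi\mid\Gamma).$$
The last step holds because $\Gamma$ is independent of $(W_0,\phi)$, and $(\Gamma,W_0)$ determines $(S,R_P)$. This proves the first bound.

Next, $\phi_e$ is independent of $Z^{e-1}$. For $j\ne u$,
$$\gamma_{e,j}\le I(N_{e,j};\Theta\mid Z^{e-1})+\Pr(\phi_e=j)\,I(C_e;\Theta\mid Z^{e-1},\phi_e=j).$$
Sum over $j\ne u$ using Lemma 2, and add $\gamma_{e,u}\le I(C_e;\Theta\mid Z^{e-1})$. This gives
$$\sum_j\gamma_{e,j}\le4I(C_e;\Theta\mid Z^{e-1}).$$
Eve's coins are independent of everything else, so
$$p\sum_eI(C_e;\Theta\mid Z^{e-1})=I(Z;\Theta)\le\ell+H(\Pi\mid\Gamma)+I(R_P;Z\mid\Pi,\Gamma).$$
Given $\Gamma$, one can compute $Z$ from $(\Pi,R_{P^c},\phi,B)$ by simulating the nodes outside $P$. Also, given $\Gamma$, the variable $R_P$ is independent of $(R_{P^c},\phi,B)$. The last term is therefore at most $H(\Pi\mid\Gamma)$. Thus $I(Z;\Theta)\le h$, which proves the second bound.

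Finally, $G_j$ contains the virtual indices of $j$, and is a function of these indices and the execution. Hence $\Gamma$ is independent of $(S,R_j)$ given $G_j$, and we may condition on $\Gamma$ in the third sum. Fix its value. Each $j\in P$ contributes at most $\ell$. By independence of the initial states, the other nodes contribute at most
$$\sum_{j\notin P}I(R_j;\Theta)\le I(R_{P^c};S,R_P,\Pi)\le H(S,\Pi).$$
Averaging over $\Gamma$ proves the third bound. ∎

We now compare a real observation with a virtual one. Set
$$b=\min\{2c,\ell\}+2\log v,\qquad\eta_{e,j}=Ab(\epsilon_{e,j}+v^{-2}).$$

**Lemma 4.** *Let $V$ be a function of $W_{e-1}$, $B$, and the virtual observations of $j$ other than $G_{e,j,i}$. Then*
$$I(S;O_{e,j}\mid V)\le A\,I(S;G_{e,j,i}\mid V)+\eta_{e,j},\tag{6}$$
$$I(S;G_{e,j,i}\mid V)\le A\,I(S;O_{e,j}\mid V)+\eta_{e,j}.\tag{7}$$

*Proof.* Let $\Xi=(W_{e-1},V)$. It determines $(S,V)$ and is independent of $N'_{e,j,i}$. Given $\Xi$, the two observations are the same function of their respective indices. By convexity and data processing,
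$$\mathbb E\,D\big(P_{O_{e,j}\mid S,V}\,\big\|\,P_{G_{e,j,i}\mid S,V}\big)\le\mathbb E\,D\big(P_{N_{e,j}\mid\Xi}\,\big\|\,P_{N_{e,j}}\big)=I(N_{e,j};\Xi).$$
Since $\Xi$ is a function of $(W_{e-1},B,\Theta)$, the right side is at most $I(N_{e,j};W_{e-1},B,\Theta)=\epsilon_{e,j}$. Squared Hellinger distance is symmetric and is at most the divergence. Lemma 1 therefore applies in both directions. ∎

### C. From Real Calls to Virtual Calls

Fix $j$, and omit it from the notation for individual observations. Let $G_{>e}$ denote its virtual observations for all calls after $e$. Define
$$\Psi_e=H(S\mid R_j,O_{\le e},G_{>e}).$$
By Fano's inequality, $\Psi_{vT}\le h_2(\delta)+\delta\ell$.

Fix $e\ge1$. For $0\le i\le\lambda$, let
$$V_i=(R_j,O_{<e},G_{>e},G_{e,1},\dots,G_{e,i}),\qquad H_i=H(S\mid V_i).$$
Then $H_\lambda=\Psi_{e-1}$ and $H(S\mid V_i,O_e)\le\Psi_e$. By (6), for $i<\lambda$,
$$H_i-\Psi_e\le I(S;O_e\mid V_i)\le A(H_i-H_{i+1})+\eta_{e,j}.$$
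Thus $x_i=H_i-\Psi_e-\eta_{e,j}$ satisfies $x_{i+1}\le(1-1/A)x_i$. Since $x_0\le\ell$, the choice of $\lambda$ gives
$$\Psi_{e-1}\le\Psi_e+\eta_{e,j}+\ell/v^2.$$
Sum over $e$, and note that $\Psi_0=H(S\mid R_j,G_j)$. We obtain
$$H(S\mid G_j)\le h_2(\delta)+\delta\ell+I(S;R_j\mid G_j)+\sum_e\eta_{e,j}+\frac{T\ell}v.\tag{8}$$

### D. From Virtual Calls to the Eavesdropper

Now define
$$\Phi_e=H(S\mid Z^e,G_{>e}),$$
so that $\Phi_0=H(S\mid G_j)$ and $\Phi_{vT}=H(S\mid Z)$. For fixed $e$, let $V_i'=(Z^{e-1},G_{>e},G_{e,1},\dots,G_{e,i-1})$. Then
$$\begin{aligned}
\Phi_e-\Phi_{e-1}&\overset{(a)}{\le}\sum_{i=1}^\lambda I(S;G_{e,i}\mid V_i')\\
&\overset{(b)}{\le}\sum_{i=1}^\lambda\big(A\,I(S;O_e\mid V_i')+\eta_{e,j}\big)\\
&\overset{(c)}{\le}\lambda(A\gamma_{e,j}+\eta_{e,j}).
\end{aligned}$$
Here (a) uses $\Phi_e\le H(S\mid Z^{e-1},G_{>e})$ and the chain rule, and (b) is (7). Step (c) holds because $S$ and all virtual observations are functions of $\Theta$.

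Sum over $e$, insert (8), and average over $j$. By Lemma 3,
$$H(S\mid Z)\le h_2(\delta)+\delta\ell+\frac hv+\rho\ell+\frac{T\ell}v+\frac{(\lambda+1)Ab(4h+T)}v+\frac{4A\lambda h}{pv}.\tag{9}$$
Substituting $\lambda=O(\log v)$, $\rho=2\lambda T/v$ and $h=\ell+32\lambda T^2c$ proves Theorem 2. ∎

## VI. Code Construction and a Proof for Few Overheard Calls (Theorem 3)

We generate one key packet and repeat this $k_s$ times. The messages are then masked by (4).

Let $E$ and $r$ be sufficiently large constant multiples of $\lceil\log v\rceil$, and let $g=\lceil8pvE\rceil$. Since $p\le v^{-1/2}$, we have $g\le v/4$. Divide nodes $2,\dots,v$ evenly into $g$ classes, and add node 1 to every class. Each class then has size $n$ with $v/g\le n\le2v/g$.

Node 1 draws the key packet. Independently for each class, it splits the key into $r$ uniformly random shares whose XOR is the key. There are $r$ stages, one for each share. During a stage, a node holding the current share of its caller's class sends that share. A stage consists of $E$ epochs of $g$ rounds.

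### A. Reliability

Suppose that $i$ members of a class hold the share at the start of an epoch, where $1\le i<n$. Each other member independently calls one of them with probability at least $1-\exp(-gi/v)\ge i/(2n)$. The number of members that do so has mean at least $\min\{i,n-i\}/4$. By the Chernoff bound, it is at least half its mean with probability at least $1-\exp(-1/32)$.

In that event, the potential $(n-i)/i$ falls to at most $8/9$ of its value. The potential never increases, starts below $v$, and exceeds $1/v$ until it reaches zero. Its expectation decays geometrically. By Markov's inequality, for large enough $E$, the whole class receives the share except with probability $v^{-a-4}$.

### B. Information Leakage at the Eavesdropper

A share travels only on calls within its class. In one stage, the expected number of such calls that Eve hears is at most
$$p\cdot gE\cdot n^2/v\le4pvE/g\le1/2.$$
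The stages are independent. Hence, except with probability $g2^{-r}$, Eve entirely misses at least one share of every class. Her view is then independent of the key.

A union bound over classes, stages and key packets bounds the total failure probability by $1/v$. The masking argument of Section IV-B now applies. The number of added rounds is $k_srgE$, which proves Theorem 3. ∎

## VII. Applications

### A. Dissemination from Many Sources

Fix $0<p<1$, and assume (1) with polylogarithmic $c$. If $K/\sqrt{v\log v}\to\infty$, then Theorem 1 and (2) show that individual security multiplies the duration of any non-secure protocol with error at most $1/10$ by only $1+o(1)$. This holds even for $p=0.99$. It includes the case of one message at every node, where the condition $w<k$ of [1] permits no eavesdropping.

Joint security can be polynomially slower. For $K=\lceil v^{0.6}\rceil$, individual security takes $\Theta(v^{0.6})$ rounds, while joint security takes $\tilde\Theta(v^{0.8})$.

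### B. Gossip on Other Topologies

The converse extends to other networks in which partners are hard to predict.

**Corollary 3.** *Suppose the callees are independent, and $\phi_e$ has a fixed law $\pi_e$ with $\max_x\pi_e(x)\le1/d$, where $d\ge2$. Then Theorem 2 holds with $\log^2v/v$ replaced by $\log^3v/d$.*

*Proof.* Only the virtual indices and the panel change. Draw $\xi_{e,i}$ uniformly from $[0,1]$. For $j\ne u$, use the index $\mathbf 1[\xi_{e,i}\le\pi_e(j)]$. Put $u$ in the panel if $\xi_{e,i}\le1/d$.

For the virtual callees, use correlated sampling [19]. For each $(t,i)$, draw an independent sequence of uniform pairs $(x,y)\in[v]\times[0,1/d]$. Node $j$ takes the first $x$ with $y\le\pi_{(t,j)}(x)$, which has the required law. It accepts each pair with probability $d/v$, so all nodes have chosen after $O((v/d)\log v)$ pairs in expectation. Put every $x$ drawn up to that point in the panel.

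By Wald's identity, each node belongs to the panel with probability at most $\rho=O(\lambda T\log v/d)$. The derivation of (9) is unchanged, and substituting this $\rho$ proves the claim. ∎

For fixed $p$ and polylogarithmic $c$, secure uniform gossip on any graph of minimum degree $d$ therefore needs at least $\sqrt d/\mathrm{polylog}\,v$ rounds.

## VIII. Conclusions

When a fixed fraction of random phone calls is overheard, packets have polylogarithmic length and (1) holds, $k_s$-individually secure gossip takes $\tilde\Theta(K+\sqrt{vk_s})$ rounds. Secrecy is expensive for a few messages, but the cost of individual security does not grow with their number.

The bounds do not match for polynomially long packets, and the converse adds nothing to (2) when $c\ge v$. They also leave a gap when $p=v^{-\beta}$ with $0<\beta<1$. Finally, the converse uses the simultaneity of the two packets in a call. We do not know whether it extends to calls in which the parties take turns.
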